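\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Up}{\textsc{Upper}}
\newcommand{\Low}{\textsc{Lower}}
\newcommand{\waste}{\mathrm{waste}}

\begin{document}

\title{Individual Sensitivity Preprocessing of the Mean\\ is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Sensitivity-Preprocessing Function of Cummings and Durfee replaces a statistic by a Pareto-optimal approximation on which person $i$ has influence at most $\Delta_i$. When the budgets $\Delta_i$ are equal, they compute it in $O(n^2)$ time for the mean, trimmed mean, variance and several other statistics. They conjectured that these algorithms extend efficiently to unequal budgets, the case needed for personalized differential privacy.

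We disprove this conjecture unless $\mathrm{P}=\mathrm{PSPACE}$. For the mean of $n$ numbers in $[-2,2]$, evaluating the function is PSPACE-complete. For any constants $\beta,\gamma>0$, it remains PSPACE-hard when all budgets lie in $[(1-\beta)/n,(1+\beta)/n]$ and additive error $n^{-\gamma}$ is allowed. The same inapproximability holds for the trimmed mean and the variance, with bounded data and budgets $\Theta(1/n)$. For the mean and trimmed mean with budgets $O(1/n)$, every constant additive error is achievable in polynomial time, so the result cannot be extended to constant error unless $\mathrm{P}=\mathrm{PSPACE}$.
\end{abstract}

\section{Introduction}

A differentially private algorithm hides each person's data behind noise, and the amount of noise depends on how far one person can move the statistic being released \cite{DMNS06}. When this sensitivity is too large, a standard remedy is to replace the statistic by a less sensitive function that approximates it \cite{BBDS13,KNRS13}.

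Cummings and Durfee \cite{CD20} gave a canonical way to do so. Given a statistic $f$ and a budget $\Delta_i$ for each person, they define a function $g$ on larger and larger databases. Each value $g(D)$ is placed as close to $f(D)$ as the budgets and the earlier values allow. The resulting function is Pareto optimal. Since the budgets may differ, adding Laplace noise to $g$ gives each person her own privacy guarantee.

The recursion visits every subset of the database. Cummings and Durfee showed that evaluating it is NP-hard when $f$ is built from a Boolean formula. For the mean, trimmed mean, median, minimum, maximum and variance, they gave algorithms running in time $O(n^2)$. All of these algorithms assume equal budgets, so none of them serves the application to personalized privacy. The authors expected each to extend efficiently to individual budgets \cite[Section 1.1]{CD20}.

In this work we show that the mean with individual budgets is already as hard as any problem solvable in polynomial space. The statistic is fixed, and the whole computation is encoded in a list of bounded numbers with nearly equal budgets.

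\subsection{Our Results}

Throughout, $g$ is the Sensitivity-Preprocessing Function (Definition~\ref{def:g}), inputs are rational, and every statistic is $0$ on the empty database. For bounded data the natural size of a budget is about $1/n$.

\subsubsection*{Hardness for the mean}

\begin{theorem}\label{thm:mean}
Let $f$ be the mean, and fix $\beta\in(0,1/2]$ and $\gamma>0$. Given a number $t$ and a database $D$ of $n$ records with values in $[-2,2]$ and budgets in $[(1-\beta)/n,(1+\beta)/n]$, it is PSPACE-hard to distinguish
\[
g(D)>t+n^{-\gamma}\qquad\text{from}\qquad g(D)<t-n^{-\gamma}.
\]
The exact value $g(D)$ is computable in polynomial space.
\end{theorem}

For small $\gamma$ the gap is far larger than the noise added for privacy, so the noise does not hide the difficulty. With privacy parameters $\epsilon_i=n\Delta_i$, the personalized Laplace mechanism of \cite[Proposition 7.3]{CD20} releases $g(D)+\mathrm{Lap}(1/n)$.

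\begin{corollary}\label{cor:sample}
Let $f$ be the mean. Unless $\mathrm{BPP}=\mathrm{PSPACE}$, no randomized polynomial-time algorithm has an output whose distribution function is uniformly within $1/4$ of that of $g(D)+\mathrm{Lap}(1/n)$ on all databases as in Theorem~\ref{thm:mean}.
\end{corollary}

These are worst-case statements about $g$. They do not say that estimating a mean with personalized privacy is hard. They do show what an efficient preprocessor has to give up: $g$ is the only function that respects the budgets and is Pareto optimal on the subsets of every database (Lemma~\ref{lem:unique}).

\subsubsection*{Hardness for trimmed mean and variance}

\begin{theorem}\label{thm:other}
Let $f$ be the variance, or the $\alpha$-trimmed mean for a fixed rational $\alpha\in(0,1/2)$. There is a constant $\Lambda$ such that, for every fixed $\gamma>0$, the conclusions of Theorem~\ref{thm:mean} hold for databases with values in $[-3,3]$ and budgets in $[1/(2n),\Lambda/n]$.
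\end{theorem}

\subsubsection*{Efficient implementations}

For the mean and trimmed mean, the hardness needs both a growing number of distinct budgets and an error that tends to zero.

\begin{theorem}\label{thm:alg}
Let $f$ be the mean or an $\alpha$-trimmed mean.
\begin{enumerate}
\item If there are $k$ distinct budgets, then $g(D)$ is computable with $n^{O(k)}$ arithmetic operations.
\item For arbitrary budgets and $\rho\in(0,1)$, it is computable to within $\rho n\max_i\Delta_i$ with $n^{O(1/\rho)}$ operations.
\item If all budgets equal $\Delta>0$ and $q$ is a positive integer, then $g(D)$ rounded down to a multiple of $\Delta/q$ is computable with $O(n\log(2nq))$ operations. The rounded function still has sensitivity at most $\Delta$.
\end{enumerate}
\end{theorem}

\subsubsection*{Proof overview}

We view $g(D)$ as the value of a game in which two players delete records and pay the corresponding budgets. For the mean, a deletion changes the denominator as well as the sum. The score therefore contains one nonlinear term: the number of deleted records times the difference between the players' payments. This term is the only interaction between records, and the reduction is built from it.

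Large groups of identical records act as a clock, which the players must advance in turn. The benefit of deleting any other record is an affine function of the clock, with a slope determined by the record's budget. By deciding how many records of each slope to delete, a player chooses a piecewise-linear function, and its values serve as a tape of real numbers. The clock forces the players to copy this tape back and forth, applying one local operation each time. A short program of such operations evaluates a quantified Boolean formula. Errors add from one step to the next and are never multiplied, which keeps all parameters polynomial and gives the large gap.

\subsection{Related Work}

\subsubsection*{The cost of reducing sensitivity}

The closest result is the NP-hardness of \cite[Proposition 4.6]{CD20}. It uses a single budget, but its statistic contains a SAT instance. Theorem~\ref{thm:alg} builds on the exchange argument for database-ordered functions in \cite[Section 5]{CD20}.

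Related work often treats the statistic as a black box, following Jha and Raskhodnikova \cite{JR13}. Linder, Raskhodnikova, Smith and Steinke \cite{LRSS25} give private algorithms that inspect only large subsets of the database, together with query lower bounds. Brown, Linder, Majid and Singhal \cite{BLMS26} give algorithms and query lower bounds for statistics that are monotone under adding records. Such lower bounds hide information in the oracle, so they do not apply to a fixed, known statistic. We know of no earlier hardness result for preprocessing the mean, trimmed mean or variance.

Other routes to personalized privacy rescale or subsample the data \cite{AGK15,JYC15}, and Cyffers and Ziani \cite{CZ26} study how much personalization can gain in mean estimation. Our results place no restriction on those methods.

\subsubsection*{Games}

We reduce from quantified Boolean formulas \cite{SM73}. Recording an assignment and then letting the universal player challenge one clause is a standard use of alternation \cite{CKS81}. Jeroslow \cite{Jer85} proved hardness for continuous games given by multi-level linear programs. The instance there may contain arbitrary linear constraints, whereas here they must be simulated. A rule under which the trailing player keeps taking items also appears in the game Catch-Up \cite{IIBN15}.

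\subsection{Organization}

Section~\ref{sec:prelim} gives definitions, and Section~\ref{sec:game} relates $g$ to a deletion game. Section~\ref{sec:quad} proves hardness for a class of games with quadratic scores. Section~\ref{sec:stats} realizes these games with the three statistics. Section~\ref{sec:alg} gives the algorithms, and Section~\ref{sec:future} lists open questions.

\section{Preliminaries}\label{sec:prelim}

A database is a finite set of records. Record $i$ has a value $x_i$ and a budget $\Delta_i\ge0$, and different records may have the same value. We write $\Delta(S)=\sum_{i\in S}\Delta_i$ and $S-i=S\setminus\{i\}$. The variance is the average squared distance from the mean. The $\alpha$-trimmed mean of $k$ values is their mean after discarding the $\lfloor\alpha k\rfloor$ smallest and the $\lfloor\alpha k\rfloor$ largest.

\begin{definition}[Sensitivity-Preprocessing Function {\cite[Definition 3.1]{CD20}}]\label{def:g}
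Set $g(\emptyset)=f(\emptyset)$. For $S\ne\emptyset$, let $g(S)$ be the point of $[\Low(S),\Up(S)]$ nearest to $f(S)$, where
\[
\Low(S)=\max_{i\in S}\{g(S-i)-\Delta_i\},\qquad \Up(S)=\min_{i\in S}\{g(S-i)+\Delta_i\}.
\]
\end{definition}

\begin{fact}[{\cite[Theorem 3.3 and its proof]{CD20}}]\label{fact:lip}
This interval is never empty, and so $|g(S)-g(S-i)|\le\Delta_i$ for all $i\in S$.
\end{fact}

\begin{fact}[\cite{SM73}]\label{fact:qbf}
Deciding whether a fully quantified Boolean formula in prenex conjunctive normal form is true is PSPACE-complete.
\end{fact}

We fix such a formula $\varphi$, with at least one clause and no empty clause. Our games are played by Alice, who has sign $+1$, and Bob, who has sign $-1$. The \emph{winner of $\varphi$} is Alice if $\varphi$ is true and Bob otherwise.

An object is \emph{polynomially bounded} if it is computable from $\varphi$ in polynomial time and all its numbers are rationals of absolute value at most $\mathrm{poly}(|\varphi|)$. Parameters are fixed one at a time. We write $O^*(z)$ for a quantity of absolute value at most $z\cdot\mathrm{poly}(|\varphi|)$, where the polynomial does not depend on parameters that are still to be fixed.

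\section{Sensitivity Preprocessing as a Game}\label{sec:game}

We first record why $g$ is the natural function to study. We then give the tool used to bound it.

\subsection{Uniqueness}

Say that $h$ \emph{respects the budgets} if $|h(S)-h(S-i)|\le\Delta_i$ for all $i\in S$. Such a function is \emph{Pareto optimal below $D$} if no budget-respecting function on the subsets of $D$ is at least as close to $f$ on all of them and strictly closer on one. The function $g$ has this property for every $D$, by \cite[Lemma 4.5]{CD20} applied to the subsets of $D$.

\begin{lemma}\label{lem:unique}
If $h$ respects the budgets and is Pareto optimal below every database, then $h=g$.
\end{lemma}

\begin{proof}
Optimality below $\emptyset$ gives $h(\emptyset)=f(\emptyset)$. Suppose $h=g$ on the proper subsets of $D$. Then $h(D)\in[\Low(D),\Up(D)]$. If $h(D)\neq g(D)$, then $g(D)$ is strictly closer to $f(D)$, which contradicts optimality below $D$.
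\end{proof}

\subsection{The deletion game}

In the \emph{deletion game} on $D$, Alice holds a set $A\subseteq D$ and Bob holds a set $B\subseteq D$. Both sets start empty, and they may overlap. The players alternate forever, and a move adds any number of records, possibly none, to the mover's set. The score is
\[
F(A,B)=f\bigl(D\setminus(A\cup B)\bigr)-\Delta(A)+\Delta(B).
\]
A player \emph{secures} an inequality if, moving first, she has a strategy that makes it hold after each of her moves.

\begin{lemma}\label{lem:game}
If Alice secures $F\ge t$, then $g(D)\ge t$. If Bob secures $F\le t$, then $g(D)\le t$.
\end{lemma}

\begin{proof}
The two claims are symmetric, so we prove the first. Define $G$ like $F$, with $g$ in place of $f$. Adding a record to $A$ never increases $G$. This is immediate if the record is in $B$, and otherwise it is Fact~\ref{fact:lip}.

Suppose that $G(\emptyset,\emptyset)=g(D)<t$, and let Alice follow her strategy. After her move, $G<t\le F$, so the set $S=D\setminus(A\cup B)$ has $g(S)<f(S)$. Hence $S\neq\emptyset$ and $g(S)=\Up(S)=g(S-i)+\Delta_i$ for some $i\in S$. Let Bob add $i$ to $B$. This leaves $G$ unchanged and shrinks $S$. The argument now repeats forever, which is impossible because $D$ is finite.
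\end{proof}

\section{Hardness of Games with Quadratic Scores}\label{sec:quad}

Our databases will contain large piles of identical records. In this section we treat the piles as divisible and keep only the terms of the score up to second order.

\begin{definition}[Admissible kernel]
A \emph{kernel} is a family of polynomials with rational coefficients, indexed by signs $\sigma,\sigma'$, such that $K_{\sigma\sigma'}(\kappa,\kappa')=K_{\sigma'\sigma}(\kappa',\kappa)$. It is \emph{admissible} if
\[
K_{++}(0,0)>0>K_{--}(0,0)\quad\text{and}\quad K_{+-}(\kappa,\kappa')=(\kappa-\kappa')\widetilde K(\kappa,\kappa')
\]
for a polynomial $\widetilde K$ with $\widetilde K(0,0)>0$.
\end{definition}

The kernel of the mean will be $\sigma(1+\kappa)+\sigma'(1+\kappa')$, where $(1+\kappa)/n$ is a budget.

\begin{definition}[Pile game]
Pile $i$ has an owner $\sigma_i$, a capacity $c_i$, a parameter $\kappa_i$ and a weight $w_i$. The amount $p_i\in[0,c_i]$ taken from it starts at $0$. The players alternate forever, each increasing any of the amounts that she owns. For a given constant $w_0$, the score is
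\[
\Phi(p)=w_0+\sum_i w_ip_i+\frac12\sum_{i,j}K_{ij}p_ip_j,\qquad K_{ij}=K_{\sigma_i\sigma_j}(\kappa_i,\kappa_j).
\]
\end{definition}

\begin{theorem}\label{thm:pile}
Fix an admissible kernel and $\kappa_0>0$. There is a polynomially bounded pile game, with all $|\kappa_i|\le\kappa_0$, in which the winner $\sigma$ of $\varphi$ secures $\sigma\Phi\ge1$.
\end{theorem}

The proof has three steps. We evaluate $\varphi$ on a tape, store the tape using linear tests, and then enforce the tests with a clock.

\subsection{Evaluating a formula on a tape}

A \emph{tape} is a nonempty list of real numbers. A \emph{tape program} starts from the list $(0)$, applies a fixed sequence of gates at fixed positions, and ends with one number, its output. The gates are as follows.
\begin{itemize}
\item Add a constant to a cell, delete a cell, or replace a cell $v$ by $(v,v)$.
\item Replace two adjacent cells by their minimum, or by their maximum.
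\item Insert the average of two adjacent cells between them.
\item \emph{Split} a cell $v$ into $(v-u,v,v+u)$. The gate specifies a range $U$ and a player, who chooses $u\in[-U,U]$.
\end{itemize}
No gate exchanges two cells. The program therefore has to check a clause without bringing its literals together.

\begin{lemma}\label{lem:tape}
Let $E$ be the number of literal occurrences in $\varphi$. There is a polynomially bounded tape program in which the winner $\sigma$ of $\varphi$ can force $\sigma\cdot\mathrm{output}\ge1/(8E)$.
\end{lemma}

\begin{proof}
We keep a zero at the left end of the tape.

\paragraph{Choosing the variables.}
Treat the variables in quantifier order. For a variable $z$, copy the zero and split the copy with range $1$, giving $(-u,0,u)$. Alice chooses $u$ if $z$ is existential. If $z$ is universal, Bob chooses $u$, and we then add $1$ to both outer cells. Turn the middle zero into $(0,1,1,0)$, and use these four cells to clamp both outer cells to $[0,1]$. The two remaining cells are the values of $\neg z$ and $z$.

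Declare $z$ true when $u\ge0$. The choices $u=\pm1$ give the true literal value $1$ and the false literal value $0$. For every $u$, the false literal of an existential variable has value $0$, and the true literal of a universal variable has value $1$. So if $\varphi$ is true, Alice can ensure that every clause has a literal of value $1$. If $\varphi$ is false, Bob can ensure that all literals of some clause have value $0$.

By copying and deleting, obtain one cell $T_e\in[0,1]$ for each occurrence $e$. Number the occurrences $1,\dots,E$ from left to right. Number the clauses $1,\dots,q$, and let $j_e$ be the clause containing $e$.

\paragraph{Checking a clause.}
Bob splits another copy of the zero, with range $(q-1)/2$. After deleting the middle cell and adding constants, the tape is
\[
(0,P,Q,T_1,\dots,T_E),\qquad P=-s,\quad Q=s,
\]
where Bob has chosen $s\in[1,q]$. Put $\delta=1/(2E)$. For $e=1,\dots,E$, perform
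\[
P\leftarrow\min\{\max\{\tfrac12-j_e,\,P-\delta\},\,P\},\qquad
Q\leftarrow\max\{Q,\,\min\{Q+\delta,\,T_e+j_e\}\}.
\]
Both updates use only adjacent cells. The first takes its constant from a copy of the zero, and the second consumes $T_e$. The output is $(P+Q)/2-\delta/4$.

Each step lowers $P$ and raises $Q$ by amounts in $[0,\delta]$. Hence, before every step, both $-P$ and $Q$ lie in $[s,s+\frac12-\delta]$.

Suppose every clause has a literal of value $1$. If step $e$ lowers $P$, then $j_e>s+\frac12$, so the step raises $Q$ by the full $\delta$. Thus $P+Q$ never decreases. Choose $e$ with $T_e=1$ and $|j_e-s|\le\frac12$. This step leaves $P$ unchanged and raises $Q$ by $\delta$. The output is therefore at least $\delta/4$.

Suppose instead that all literals of clause $j$ have value $0$, and let Bob choose $s=j$. If $j_e\le j$, then $T_e+j_e\le j\le Q$, so $Q$ is unchanged. If $j_e\ge j+1$, then $P$ falls by the full $\delta$. Thus $P+Q$ never increases, and the output is at most $-\delta/4$.
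\end{proof}

\subsection{Storing the tape}

We next describe a game in which the players only increase masses and must pass a sequence of linear tests.

\begin{definition}[Checkpoint game]
There is a set of \emph{lines}. Line $\ell$ has an owner $\sigma_\ell$, a slope $s_\ell$, an offset $o_\ell$, and a mass $m_\ell\in[0,2C]$ that starts at $0$. There is also a sequence of \emph{checkpoints} $h=1,\dots,H$, with at least one owned by each player. Checkpoint $h$ has a constant $\theta_h$ and a location $(a_h,b_h)$, where both coordinates are nonnegative and nondecreasing in $h$. The \emph{power} of line $\ell$ at $h$, and the score at $h$, are
\[
\pi_\ell(h)=\begin{cases}a_h+s_\ell b_h-o_\ell&\text{if }\sigma_\ell=+1,\\ b_h+s_\ell a_h-o_\ell&\text{if }\sigma_\ell=-1,\end{cases}
\qquad V_h(m)=\theta_h+\sum_\ell\sigma_\ell m_\ell\pi_\ell(h).
\]
Player $\sigma$ \emph{wins with slack $\eta$} if she has a strategy for the following task. The checkpoints are visited in order. She may increase her masses on arrival at each one, and her opponent may increase his at any time.
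\begin{itemize}
\item At her own checkpoint, her move must ensure $\sigma V_h\ge\eta$ however the opponent increases his masses. The opponent decides when play moves on.
\item At the opponent's checkpoint, she makes her move, and play moves on once $\sigma V_h<\eta$.
\item Play must never move past the opponent's last checkpoint.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:check}
Fix $s_0>0$. There is a polynomially bounded checkpoint game, with all $|s_\ell|\le s_0$, that the winner of $\varphi$ wins with slack $\eta$, where $1\ge\eta\ge1/\mathrm{poly}(|\varphi|)$.
\end{lemma}

\begin{proof}
We simulate the program of Lemma~\ref{lem:tape}.

\paragraph{Gates as constraints.}
Assign a \emph{writer} to each gate: Alice for a minimum, Bob for a maximum, the choosing player for a split, and either player otherwise. Insert gates that do nothing, so that Alice writes in the odd rounds and Bob in the even rounds. Let $y^r$ be the tape after round $r$, for $0\le r\le R$. Let $W_r$ be its length and $W=\max_rW_r$.

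We describe a round with writer $\sigma$ by triples $(i,j,c)$, each standing for the constraint
\begin{equation}\label{eq:constraint}
\sigma y^r_j\le\sigma(y^{r-1}_i+c).
\end{equation}
A round may also have one \emph{flat} index $j$, at which $y^r_{j-1}+y^r_{j+1}=2y^r_j$ is required. An unchanged, copied or shifted cell has one triple. A minimum or maximum has one triple for each input. An inserted average is flat and has no triple. A split of cell $i$ has a flat middle index $j$ and the triples $(i,j-1,\sigma U)$, $(i,j,0)$ and $(i,j+1,\sigma U)$.

Every legal outcome of a gate satisfies its constraints. Conversely:
\begin{equation}\label{eq:dominate}
\text{if $y$ satisfies the constraints, then $\sigma y\le\sigma y'$ for some legal outcome $y'$.}
\end{equation}
This needs an argument only for a split. If Alice splits $v$, then the interval $[y_{j+1}-v,\,v-y_{j-1}]$ is nonempty, its left end is at most $U$, and its right end is at least $-U$. It therefore contains some $u\in[-U,U]$, which gives $y'$. Bob's case is symmetric.

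Number the cells of odd tapes from the left and those of even tapes from the right. Gates preserve the order of cells, so the triples of each round can now be listed with $j$ nondecreasing and $i$ nonincreasing.

\paragraph{Lines.}
Set $\eta=1/(8E(2R+2))$. Choose a polynomially bounded $C$ such that every cell in every legal run has absolute value at most $C/4-1$. In round $r\in\{1,\dots,R\}$, the writer $\sigma$ owns new lines $\ell=0,\dots,W_r-1$, except that the flat index, if there is one, is omitted. Their masses encode the tape
\[
Y^r_j=-\sigma\sum_{\ell<j}(j-\ell)(m_\ell-C),
\]
where the sum is over the lines of round $r$. Empty sums are zero.

The second difference $Y^r_{\ell+1}-2Y^r_\ell+Y^r_{\ell-1}$ equals $-\sigma(m_\ell-C)$ when line $\ell$ exists, and equals $0$ at the flat index. So the encoded tape always satisfies the flatness condition. Conversely, every tape that satisfies it and has entries in $[-C/4,C/4]$ is encoded by masses in $[0,2C]$. Note also that increasing a mass can only decrease $\sigma Y^r$.

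\paragraph{Checkpoints.}
Each triple becomes a checkpoint owned by the writer, in the listed order. We add a round $R+1$ with no lines. It has two checkpoints, one for each player, both with the triple $(1,0,0)$.

Let $J$ be a large integer. For round $r$, write $(z,z')=(a,b)$ if $r$ is odd and $(z,z')=(b,a)$ if $r$ is even. The checkpoint $(i,j,c)$ of round $r$ is located at
\[
z=rJ+j,\qquad z'=(r-1)J+2W-i.
\]
In the same coordinates, line $\ell$ of round $r$ has power
\[
z-rJ-\ell+\frac{\ell-W}{J}\bigl(z'-(r-1)J\bigr).
\]
Take $J\ge\max\{W(R+4),\,W/s_0,\,8CW^3/\eta\}$. Then the locations are nondecreasing and the slopes have absolute value at most $s_0$. The last term of the power has absolute value at most $W(R+2)$ at every checkpoint. Substitution shows that the power of this line at a checkpoint $(i,j,c)$ is as follows, where the two middle entries have error at most $2W^2/J$.
\[
\begin{array}{c|cccc}
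\text{round of the checkpoint}&\le r-1&r&r+1&\ge r+2\\\hline
\text{power}&\text{negative}&j-\ell&\ell-i&\text{positive}
\end{array}
\]
Let $\bar\pi_\ell$ be the power with this error removed. Replacing $\pi$ by $\bar\pi$ changes any score by at most $2W\cdot2C\cdot2W^2/J\le\eta$.

Consider a checkpoint $(i,j,c)$ of round $r$. Call a line \emph{fresh} if it belongs to a later round, or to round $r$ with $\ell\ge j$. Call it \emph{spent} if it belongs to a round before $r-1$, or to round $r-1$ with $\ell\ge i$. Fresh lines have $\bar\pi_\ell\le0$, and spent lines have $\bar\pi_\ell\ge0$. As play proceeds, the set of fresh lines shrinks and the set of spent lines grows. Summing over the lines owned by $\sigma$, define
\[
\waste_\sigma=\sum_{\ell\text{ fresh}}|\bar\pi_\ell|\,m_\ell+\sum_{\ell\text{ spent}}|\bar\pi_\ell|\,(2C-m_\ell)\ \ge0.
\]
The lines that are neither fresh nor spent contribute $Y^{r-1}_i-Y^r_j$ plus a constant. We can therefore choose $\theta_h$ so that, for all masses,
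\begin{equation}\label{eq:score}
\Bigl|V_h-\bigl(Y^{r-1}_i+c-Y^r_j-\waste_++\waste_-\bigr)\Bigr|\le\eta.
\end{equation}

\paragraph{The strategy.}
Suppose Alice is the winner. For Bob, reverse the signs. Alice maintains a legal run $y^0,y^1,\dots$ in which she follows her strategy from Lemma~\ref{lem:tape}. When her round $r$ begins, she determines $y^r$ and takes as targets the masses that encode $y^r-2r\eta$. She raises a line to its target when it stops being fresh, and to $2C$ when it becomes spent. Thus $\waste_+=0$ at every checkpoint. Moreover, whenever \eqref{eq:score} refers to a cell of one of her tapes, that cell has its target value.

We show by induction that whenever a checkpoint of round $r+1$ reads cell $i$,
\begin{equation}\label{eq:invariant}
Y^r_i\ge y^r_i-2r\eta.
\end{equation}
This holds with equality for $r=0$ and for Alice's rounds. Let $r$ be one of Bob's rounds. When play leaves its checkpoint $(i,j,c)$ we have $V_h<\eta$, so \eqref{eq:score} gives
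\[
Y^r_j\ge Y^{r-1}_i+c-2\eta= y^{r-1}_i+c-2r\eta.
\]
Bob's later moves can only increase $Y^r$. So when round $r+1$ begins, $Y^r+2r\eta$ satisfies all the constraints of round $r$. By \eqref{eq:dominate} it is at least some legal outcome, which Alice takes as $y^r$. Then \eqref{eq:invariant} holds from that time on.

At a checkpoint of one of Alice's rounds $r\le R$, we get from \eqref{eq:constraint}, \eqref{eq:score} and \eqref{eq:invariant} that, whatever Bob does,
\[
V_h\ge\bigl(y^{r-1}_i-2(r-1)\eta\bigr)+c-\bigl(y^r_j-2r\eta\bigr)-\eta\ge\eta.
\]
At both final checkpoints, $V_h\ge y^R_1-2R\eta-\eta\ge\eta$. So Alice meets all her obligations, and play cannot move past Bob's last checkpoint.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pile}}

It remains to make a single quadratic score run through the checkpoints. We add large piles, called \emph{drivers}. The total amounts that the two players take from their drivers play the role of the location $(a,b)$.

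\begin{proof}[Proof of Theorem~\ref{thm:pile}]
Decrease $\kappa_0$ so that $K_{++}$, $-K_{--}$ and $\widetilde K$ are bounded below by a positive constant on $[-\kappa_0,\kappa_0]^2$. For each sign $\sigma$, the function
\[
\chi_\sigma(\kappa)=K_{\sigma,-\sigma}(\kappa,0)/K_{\sigma\sigma}(\kappa,0)
\]
is Lipschitz on $[-\kappa_0,\kappa_0]$ and has the sign of $\kappa$. So the ranges of both functions contain some interval $[-s_0,s_0]$. Take the checkpoint game of Lemma~\ref{lem:check} for this $s_0$.

\paragraph{Piles.}
Let $\zeta>0$ be a small inverse polynomial and $M$ a large polynomial, to be fixed in this order. For each line $\ell$, find by bisection a rational $\kappa_\ell\in[-\kappa_0,\kappa_0]$ with $|\chi_{\sigma_\ell}(\kappa_\ell)-s_\ell|\le\zeta$. Put $\nu_\ell=|K_{\sigma_\ell\sigma_\ell}(\kappa_\ell,0)|$. The line becomes a pile with the same owner, parameter $\kappa_\ell$ and capacity $2C/\nu_\ell$. We write its amount as $m_\ell/\nu_\ell$.

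Add drivers $k=1,\dots,4H$, the odd ones owned by Alice and the even ones by Bob. Driver $k$ has parameter $k\zeta^2$ and capacity $Md_k$, where $a_0=b_0=0$ and
\[
d_{4h-3}=a_h-a_{h-1}+\zeta,\qquad d_{4h-2}=b_h-b_{h-1}+\zeta,\qquad d_{4h-1}=d_{4h}=\zeta.
\]
We write its amount as $Md_ku_k$, with $u_k\in[0,1]$.

For $0\le k\le4H$, \emph{stage $k$} is the vector $u^k$ whose first $k$ entries are $1$ and whose other entries are $0$. Odd stages belong to Alice and even stages to Bob. Assign checkpoint $h$ to whichever of the stages $4h-1$ and $4h$ has the same owner. The remaining stages are \emph{free}.

\paragraph{The score.}
With $i,j,k$ ranging over drivers and $\ell,\ell'$ over lines, set
\begin{align*}
\Psi(u)&=-\sum_{i<j}K_{ij}d_id_j(1-u_i)u_j-\frac12\sum_jK_{jj}d_j^2(1-u_j)u_j,\\
\Gamma(u,m)&=e_0+\sum_ke_ku_k+\sum_\ell m_\ell\Bigl(\frac1{\nu_\ell}\sum_kK_{\ell k}d_ku_k-\sigma_\ell o_\ell\Bigr),\\
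\Phi&=M^2\Psi(u)+M\,\Gamma(u,m)+\frac12\sum_{\ell,\ell'}K_{\ell\ell'}\frac{m_\ell m_{\ell'}}{\nu_\ell\nu_{\ell'}}.
\end{align*}
As a polynomial in the amounts, $\Phi$ has exactly the quadratic part required of a pile game. Its linear and constant parts define the weights.

At the stage of checkpoint $h$, the sums of $d_ku_k$ over odd and even $k$ are $a_h+O^*(\zeta)$ and $b_h+O^*(\zeta)$. So the coefficient of $m_\ell$ in $\Gamma$ is $\sigma_\ell\pi_\ell(h)+O^*(\zeta)$. We may choose the prefix sums $e_0+\dots+e_k$ freely. Let the prefix sum be $\theta_h$ at the stage of checkpoint $h$. At a free stage, let it be a large polynomial with the sign of the stage's owner. For small enough $\zeta$, and for all $m$, we then have
\begin{equation}\label{eq:stage}
\begin{aligned}
|\Gamma(u^k,m)-V_h(m)|&\le\eta/2&&\text{if $k$ is the stage of checkpoint $h$},\\
\sigma\,\Gamma(u^k,m)&\ge1&&\text{if $k$ is a free stage owned by $\sigma$}.
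\end{aligned}
\end{equation}

\paragraph{The opponent gains nothing by leaving the stages.}
Let $\sigma$ own stage $k<4H$. Suppose her drivers agree with $u^k$, and every driver $i<k$ of her opponent has $u_i\ge\frac12$. Put $k'=k$ if $u_{k+1}<\frac12$, and $k'=k+1$ otherwise. We claim that, for small enough $\zeta$,
\begin{equation}\label{eq:clock}
\sigma\Psi(u)\ge\lambda\,\|u-u^{k'}\|_1,\qquad\text{where }\lambda=\Omega(\zeta^4).
\end{equation}
The parameters of the drivers increase with the index. By admissibility, $K_{ij}$ therefore has the sign of the owner of $j$ whenever $i\le j$. So every term of $\sigma\Psi$ in which the opponent owns $j$ is nonnegative.

If $\sigma$ owns $j$, the term vanishes unless $i<j\le k$ and the opponent owns $i$. In that case $K_{ij}=O^*(\zeta^2)$, so for a fixed $i$ these terms total $O^*(\zeta^2)\,d_i(1-u_i)$. The diagonal term of $i$ is at least $\Omega(\zeta)\,d_i(1-u_i)$, because $d_i\ge\zeta$ and $u_i\ge\frac12$. For small $\zeta$, half of the diagonal term covers the negative terms.

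What remains includes the following contributions from the opponent's drivers.
\begin{itemize}
\item Each driver $i<k$ contributes $\Omega(\zeta^2)(1-u_i)$, from the other half of its diagonal term.
\item Driver $k+1$ contributes $\Omega(\zeta^2)\min\{u_{k+1},1-u_{k+1}\}$, from its diagonal term.
\item Each driver $j\ge k+3$ contributes $\Omega(\zeta^4)u_j$, from the pair $(j-1,j)$. Here $u_{j-1}=0$ and $|K_{j-1,j}|=\Omega(\zeta^2)$.
\end{itemize}
This proves \eqref{eq:clock}. Now fix $\zeta$, small enough also that $4H\zeta^2\le\kappa_0$. As a function of $u$, $\Gamma$ is $O^*(1)$-Lipschitz in the $\ell_1$ norm. Once $M\lambda$ exceeds this Lipschitz constant, \eqref{eq:clock} gives
\begin{equation}\label{eq:phi}
\sigma\Phi\ge M\sigma\,\Gamma(u^{k'},m)-O^*(1).
\end{equation}

\paragraph{The strategy.}
The winner $\sigma$ keeps a current stage $k$, initially $0$. On her turn she applies the following rules for as long as possible.
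\begin{enumerate}
\item If she owns stage $k$ and $u_{k+1}\ge\frac12$, she advances to stage $k+1$.
\item If the opponent owns stage $k$, and the stage is free or its checkpoint has $\sigma V_h<\eta$, she sets $u_{k+1}=1$ and advances to stage $k+1$.
\end{enumerate}
On entering the stage of a checkpoint, she first increases her masses as her strategy from Lemma~\ref{lem:check} prescribes. This produces a valid play of the checkpoint game, so she never advances past the opponent's last checkpoint. Her drivers always agree with $u^k$, and the opponent's drivers $i\le k$ have $u_i\ge\frac12$.

Her turn ends in one of two ways. In the first, she owns stage $k$ and $u_{k+1}<\frac12$. The stage is then free, or it is one of her checkpoints and $\sigma V_h\ge\eta$. In the second, stage $k$ is a checkpoint of the opponent with $\sigma V_h\ge\eta$, and we apply the claim to her stage $k-1$. In both cases \eqref{eq:phi} holds with $k'=k$, and \eqref{eq:stage} gives $\sigma\Gamma(u^k,m)\ge\eta/2$. Hence $\sigma\Phi\ge M\eta/2-O^*(1)\ge1$ for a sufficiently large polynomial $M$.
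\end{proof}

\section{Hardness for Several Statistical Measures}\label{sec:stats}

We now turn a pile game into a database. Most records are \emph{padding}, which neither player gains from deleting. The piles form a small fraction of the database, so the score of the deletion game is close to its second-order expansion.

\subsection{From piles to records}

Fix a game from Theorem~\ref{thm:pile}. Let $1/\tau$ and $L$ be large integers, fixed in this order, and put $n=L/\tau$. Pile $i$ becomes $\lfloor Lc_i\rfloor$ identical records. These make up an $O^*(\tau)$ fraction of the $n$ records of $D$, and the rest are padding. We will choose values and budgets so that, for a constant $f_0$, the following conditions hold.
\begin{enumerate}
\item[(a)] If $A$ consists of Alice's records and $B$ of Bob's, with $Lp_i$ records from pile $i$, then
\[
F(A,B)=f_0+\tau^2(\Phi(p)-w_0)+O^*(\tau^3)+O(1/n).
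\]
\item[(b)] If $S\subseteq D$ contains all the padding and $Z\subseteq S$ consists of records of player $\sigma$, then $\sigma\bigl(f(S\setminus Z)-f(S)\bigr)\ge-O(1/n)$.
\item[(c)] If $S\subseteq D$ contains all the padding and $Z$ consists of padding, then $|f(S\setminus Z)-f(S)|\le\Delta(Z)$.
\end{enumerate}

\begin{lemma}\label{lem:embed}
Fix $\gamma>0$, and suppose (a)--(c) hold for all sufficiently large polynomials $1/\tau$ and $L$. Put $t=f_0-\tau^2w_0$. Then these polynomials can be chosen so that the winner $\sigma$ of $\varphi$ has $\sigma(g(D)-t)>n^{-\gamma}$.
\end{lemma}

\begin{proof}
By symmetry, suppose Alice is the winner. In the deletion game, let $B_0$ be the part of $B$ that lies in Bob's piles. Alice divides its counts by $L$ and treats them as Bob's amounts in the pile game. When her strategy calls for amount $p_i$, she holds the first $\lfloor Lp_i\rfloor$ records of pile $i$. This is always legal, since $A$ and $B$ may overlap. The rounding changes $\Phi$ by $O^*(1/L)$.

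By (b), adding Alice's records to $B_0$ lowers $F$ by at most $O(1/n)$. By (c), adding padding after that does not lower $F$. So by (a), after each of her moves,
\[
F(A,B)\ge F(A,B_0)-O(1/n)\ge t+\tau^2\bigl(1-O^*(1/L)-O^*(\tau)\bigr)-O(1/n).
\]
Choose $\tau$ and then $L$ so that the right side is at least $t+\tau^2/2$, and so that $n^{-\gamma}<\tau^2/2$. Polynomial values suffice because $\gamma$ is fixed. Lemma~\ref{lem:game} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mean}}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
The recursion of Definition~\ref{def:g} has depth $n$. Each value it produces is some $f(S)$ plus a signed sum of at most $n$ budgets, and so has polynomial bit length. Depth-first evaluation therefore uses polynomial space.

For hardness, we may assume $\beta$ is rational. Apply Theorem~\ref{thm:pile} with $\kappa_0=\beta/2$ and the admissible kernel $\sigma(1+\kappa)+\sigma'(1+\kappa')$. The records of pile $i$ have
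\[
\Delta_i=(1+\kappa_i)/n,\qquad x_i=-\sigma_i(1+\kappa_i)-\tau w_i.
\]
The padding records have budget $(1+\beta)/n$ and a common value $x_0=O^*(\tau)$, chosen so that the values in $D$ sum to zero. For small $\tau$, all values lie in $[-2,2]$. By Fact~\ref{fact:qbf} and Lemma~\ref{lem:embed}, it suffices to check (a)--(c).

For (a), put $N=\sum_ip_i$ and $X=\sum_i\sigma_i(1+\kappa_i)p_i$, so that $\Phi(p)-w_0=\sum_iw_ip_i+NX$. Then
\[
F(A,B)=\frac{\tau X+\tau^2\sum_iw_ip_i}{1-\tau N}-\tau X=\frac{\tau^2(\Phi(p)-w_0)}{1-\tau N}.
\]
This gives (a) with $f_0=0$.

For (b), every set containing the padding has mean $O^*(\tau)$. Alice's values are below $-1/2$, so deleting one raises the mean. Bob's values are above $1/2$, so deleting one lowers it.

For (c), note that every nonempty $T\subseteq D$ satisfies $|f(T)-x_0|\le O^*(\tau)\,n/|T|$. Let $T=S\setminus Z$. There are three cases.
\begin{itemize}
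\item If $|T|\ge n/2$, each of the deletions changes the mean by $O^*(\tau)/n$, which is less than its budget.
\item If $\sqrt\tau\,n\le|T|<n/2$, then $f(T)-f(S)=O^*(\sqrt\tau)$, while $\Delta(Z)\ge1/3$.
\item If $|T|<\sqrt\tau\,n$, including the case $T=\emptyset$, then $|f(T)-f(S)|\le1+\beta/2+O^*(\tau)$, while $\Delta(Z)\ge(1+\beta)(1-O^*(\sqrt\tau))$.
\end{itemize}
So (c) holds when $\tau$ is a small enough inverse polynomial.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Take $\gamma=1/2$. The noise exceeds $n^{-1/2}$ in absolute value with probability $e^{-\sqrt n}$. Comparing the algorithm's output with $t$ would therefore decide $\varphi$ with probability at least $3/4-o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:other}}

\begin{proof}[Proof of Theorem~\ref{thm:other}]
The space bound is proved as before. For hardness, take $\kappa_0=1/10$ and give every padding record budget $\Lambda/n$. All values will lie in $[-3,3]$.

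We check (c) for both statistics at once. Deleting one record from a set of size at least $n/2$ changes $f$ by at most $\Lambda_0/n$, for a constant $\Lambda_0$. For the variance, this holds because the first two moments change by $O(1/n)$. For the trimmed mean, the retained multiset has size $\Omega(n)$ and changes in $O(1)$ elements. Let $\Lambda$ be an integer with $\Lambda\ge\max\{\Lambda_0,27\}$. Then (c) holds if at least $n/2$ records remain. Otherwise $|Z|\ge n/3$, so $\Delta(Z)\ge9$, and no two values of $f$ differ by more than $9$.

\paragraph{Trimmed mean.}
Use the piles and pile budgets constructed for the mean, with the pile values multiplied by $1-2\alpha$. Give the padding values $\pm2$, with the signs chosen so that the sum of all values in $D$ is $O(1)$. Each sign then occurs $(\frac12-O^*(\tau))n>\alpha n$ times. If $S$ contains the padding, trimming removes equally many copies of $2$ and $-2$ and nothing else. Hence
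\[
f(S)=\frac{\sum_{i\in S}x_i}{(1-2\alpha)|S|}+O(1/n).
\]
Up to $O(1/n)$, this is the value of the mean in the previous construction after the same deletions. Conditions (a) and (b) follow.

\paragraph{Variance.}
Give pile $i$ the value $x_i=-\kappa_i$ if Alice owns it, and $x_i=2+\kappa_i$ if Bob does. Use the kernel $K_{ij}=4-(x_i+x_j)^2$. It is admissible, because
\[
K_{++}(0,0)=4,\qquad K_{--}(0,0)=-12,\qquad K_{+-}(\kappa,\kappa')=(\kappa-\kappa')(4+\kappa'-\kappa).
\]
Set $\Delta_i=\sigma_i(2-x_i^2-\tau w_i)/n$, which lies in $[1/n,3/n]$ for small $\tau$. Give the padding the values $-2,0,2$, in proportions $\frac14,\frac12,\frac14$ up to $O^*(\tau)$. Choose the exact counts so that $D$ has mean $O(1/n)$ and second moment $2+O(1/n)$.

Put $N=\sum_ip_i$. After the deletions in (a), the variance is
\[
2+\frac{\tau\sum_ip_i(2-x_i^2)}{1-\tau N}-\Bigl(\frac{\tau\sum_ip_ix_i}{1-\tau N}\Bigr)^2+O(1/n).
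\]
Subtracting $\Delta(A)-\Delta(B)=\tau\sum_ip_i(2-x_i^2-\tau w_i)$ gives
\[
F(A,B)=2+\tau^2\Bigl(\sum_iw_ip_i+N\sum_ip_i(2-x_i^2)-\bigl(\textstyle\sum_ip_ix_i\bigr)^2\Bigr)+O^*(\tau^3)+O(1/n).
\]
The coefficient of $\tau^2$ is $\Phi(p)-w_0$, so (a) holds with $f_0=2$.

For (b), deleting a value $x$ from a set of size $k$, mean $\mu$ and variance $v$ changes the variance by
\[
\frac1{k-1}\Bigl(v-\frac{k}{k-1}(x-\mu)^2\Bigr).
\]
If the set contains the padding, then $\mu=O^*(\tau)$ and $v=2+O^*(\tau)$. The change is then positive for Alice's records, which have $|x|\le0.1$. It is negative for Bob's records, which have $x\ge1.9$.

In both cases, Lemma~\ref{lem:embed} gives the theorem.
\end{proof}

\section{Efficient Implementations}\label{sec:alg}

Among records with the same budget, only the extreme values matter to the recursion. Cummings and Durfee used this for a single budget, and all three of our algorithms start from it.

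\begin{lemma}\label{lem:order}
Let $f$ be the mean or a trimmed mean. If $i,j\in S$ have $\Delta_i=\Delta_j$ and $x_i\le x_j$, then $g(S-j)\le g(S-i)$.
\end{lemma}

\begin{proof}
Replacing $i$ by $j$ maps the subsets of $S-j$ bijectively to those of $S-i$. It preserves budgets and does not decrease $f$. Each value of $g$ is the median of $\Low$, $f$ and $\Up$, and the operations median, minimum and maximum are monotone. By induction on size, the map does not decrease $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
For part 1, sort the records of each budget by value. By Lemma~\ref{lem:order}, computing $\Up$ requires deleting only the largest record of each budget, and computing $\Low$ only the smallest. Every set reached by the recursion then consists of one interval from each sorted list. There are at most $(n+1)^{2k}$ such sets.

For part 2, let $g'$ be defined from other budgets $\Delta'_i$. Median, minimum and maximum are $1$-Lipschitz in the maximum norm, so induction gives
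\[
|g(S)-g'(S)|\le\sum_{i\in S}|\Delta_i-\Delta_i'|.
\]
Round every budget down to a multiple of $\rho\max_i\Delta_i$ and apply part 1.

For part 3, let $i$ and $j$ be the smallest and largest records of a nonempty set $S$. By Definition~\ref{def:g} and Lemma~\ref{lem:order},
\[
g(S)\ge t\iff\begin{cases}g(S-j)\ge t-\Delta&\text{if }f(S)\ge t,\\ g(S-i)\ge t+\Delta&\text{if }f(S)<t.\end{cases}
\]
So a comparison of $g(D)$ with $t$ follows a single chain of $n$ intervals. After sorting and computing prefix sums, each step takes $O(1)$ operations. Since $|g(D)|\le n\Delta$, binary search finds the rounded value with $O(\log(2nq))$ comparisons. Rounding down is monotone and commutes with adding $\Delta$, so it preserves the sensitivity bound.
\end{proof}

\section{Future Directions}\label{sec:future}

The conjecture of Cummings and Durfee remains open for the median. Our reduction relies on a second-order interaction between deleted records, and we do not know how to obtain an admissible kernel from the median.

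In applications, people may choose among a small number $k$ of privacy levels. Theorem~\ref{thm:alg} handles this case with $n^{O(k)}$ operations, and it would be useful to know whether the exponent must grow with $k$. It is also natural to ask which weaker forms of Pareto optimality can be achieved efficiently for the mean under arbitrary budgets.

\end{document}
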